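\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A}

\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\err}{\operatorname{err}}

\title[The critical gain of a network]
{On Mean Field Game Equations over Network Limits: The Critical Gain for Solvability on Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Graphon Mean Field Game equations on the torus, with quadratic control cost, when the graphon is replaced by any symmetric edge measure $g$ with atomless marginal. Costs are bounded and may depend on the whole flow of the neighbouring clusters, with arbitrary weights. We define a number $\rho(g)\in[0,1]$ and prove that a solution exists whenever the best response has mean square Lipschitz gain $L$ with $L\rho(g)<1$. If $g$ is connected and $L\rho(g)>1$, some Lipschitz cost of gain $L$ admits no solution that is measurable in the node variable.
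\end{abstract}
\maketitle

\section{Introduction}
Mean Field Game (MFG) theory describes the equilibria of very large populations by a Hamilton-Jacobi-Bellman (HJB) equation coupled to a Fokker-Planck-Kolmogorov (FPK) equation (Huang, Malham\'e, and Caines \cite{HMC06}; Lasry and Lions \cite{LL07}). In the Graphon MFG (GMFG) theory of Caines and Huang \cite{CH21}, one such population, called a cluster, sits at each node $\alpha\in[0,1]$ of a limit of dense graphs.

Many networks of interest are not dense. Their limits are measures on $[0,1]^2$ without a density \cite{Lov12, BS22}, and MFG equations have been formulated on these as well \cite{CH24, ZC26}. We call any symmetric probability measure $g$ on $[0,1]^2$ with atomless marginal a network, and we ask when the GMFG equations on $g$ can be solved. Two features of the equations govern this question:
\begin{itemize}
\item At each node, the diffusion makes the solution regular in time and state.
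\item The only source of regularity in the node variable $\alpha$ is the averaging over neighbours.
\end{itemize}

Existence has mainly been proved in two ways. The first is by contraction, as in \cite{HMC06, CH21} and, for games on sparse graphs, in Neuman and Tuschmann \cite{NT26}. It needs the best response to have a Lipschitz constant, or gain, below one. The second is by compactness. It allows any gain but uses a density. Caines, Ho, Huang, Jian, and Song \cite{CHHJS} follow this route for smooth graphons by means of the Hopf-Cole transform, and they single out regularity in $\alpha$ as the main obstacle. Lacker and Soret \cite{LS23} cover integrable kernels. A parallel question is known for Bayesian games. There a density guarantees an equilibrium \cite{MW85}, while measurable equilibria may fail to exist when beliefs are purely atomic \cite{Sim03, Hel14, HL17}.

We show that the two methods are the endpoints of a single sharp criterion. To each network we attach its \emph{residual correlation} $\rho(g)\in[0,1]$, the largest correlation that infinitely fine oscillations can keep across an edge. It is $0$ for graphons, it is $1$ for sparse networks, and it takes every value in between. For the equations of \cite{CHHJS}, with the gain $L$ measured in mean square (Definition \ref{d:gain}), we prove the following.
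\begin{itemize}
\item A solution exists if $L\rho(g)<1$. If $\rho(g)=0$, no bound on the gain is needed (Theorem \ref{t:exist}).
\item If $g$ is connected and $L\rho(g)>1$, there is a cost of gain $L$, smooth in time and state and Lipschitz in the mean field, for which no solution exists (Theorem \ref{t:non}).
\end{itemize}
Thus the critical gain of a connected network is exactly $1/\rho(g)$. On a connected sparse network the constant $1$ of the contraction condition cannot be raised. A connected network admits solutions for all Lipschitz costs if and only if it is a cut norm limit of graphons (Corollary \ref{c:all}). To our knowledge, neither the existence result for $0<\rho(g)<1$ nor a matching threshold has appeared before. In all these statements solutions are measurable in $\alpha$. Costs may be nonlinear, may depend on the whole flow of the neighbours, need only be measurable in $\alpha$, and may weight the neighbours by any density with bounded row sums. The counterexamples use this freedom.

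The existence proof shows that oscillations in $\alpha$ are damped by the factor $L\rho(g)$, in the spirit of Darbo's theorem \cite{Dar55}. The main difficulty is the converse. Best responses are unique and Lipschitz here, so we cannot use indifferent players, and the network is arbitrary. We use three constructions. When the network has almost invariant sets \cite{JS87}, we build a cocycle by successive conjugations in the manner of Anosov and Katok \cite{AK70}; the obstruction is related to those in \cite{Sim03, Hel14}. Otherwise the clusters can measure the scale at which a solution oscillates and force oscillation at a finer scale, much as in Kakutani's map without fixed points \cite{Kak43}. This is direct when some neighbours have positive mass. When none do, we pass the oscillation through infinitely many thin sets of nodes, after finding a suitable signal by a vector relaxation and a random projection, a device familiar from \cite{GW95}.

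Section \ref{s:ps} sets up the problem. Section \ref{s:reg} contains estimates for the parabolic equations and for oscillations on the network. Section \ref{s:exist} proves existence and Section \ref{s:non} proves nonexistence. Section \ref{s:conc} gives an extension and the questions left open. Notation is collected in the Appendix, Section \ref{s:app}.

\section{Problem setup}\label{s:ps}

Let $I=[0,1]$. A \emph{network} is a symmetric Borel probability measure $g$ on $I^2$ whose marginal $\lambda$ has no atoms. We fix a disintegration $g(d\alpha,d\beta)=\lambda(d\alpha)g_\alpha(d\beta)$, so that $g_\alpha$ is the law of a random neighbour of $\alpha$. Any $\lambda$-null set is $g_\alpha$-null for almost every $\alpha$. The network is \emph{connected} if $g(A\times A^c)>0$ whenever $0<\lambda(A)<1$. A \emph{weight} is a Borel function $k\ge0$ on $I^2$ with $\int k(\alpha,\beta)g_\alpha(d\beta)\le1$ for every $\alpha$. We write
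$$P_kf(\alpha)=\int_I k(\alpha,\beta)f(\beta)\,g_\alpha(d\beta),\qquad P=P_1 .$$
The operator $P$ is a contraction on every $L^p(\lambda)$ and is self-adjoint on $L^2(\lambda)$.

\begin{proof}[Example]
A graphon $W\ge0$ with $\int W=1$ gives the network $W(\alpha,\beta)\,d\alpha\,d\beta$. A sparse network, or graphing \cite{Lov12}, is one in which each $g_\alpha$ has finite support. An intermediate example is the \emph{noisy cube} with parameter $r\in(0,1)$. Here $\alpha$ is uniform, and each binary digit of $\beta$ agrees with that of $\alpha$ with probability $(1+r)/2$, independently.
\end{proof}

A \emph{null sequence} is a uniformly bounded sequence of Borel functions on $I$ that tends to $0$ weakly in $L^2(\lambda)$.

\begin{definition}\label{d:rho}
The residual correlation $\rho(g)$ is the least $\rho\ge0$ with the following property. If $(f_n)$ and $(h_n)$ are null sequences such that
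$$f_n^2\wto\sigma^2,\quad h_n^2\wto\tau^2\ \hbox{ in }L^2(\lambda),\qquad f_n(\alpha)h_n(\beta)\wto c(\alpha,\beta)\ \hbox{ in }L^2(g),$$
with $\sigma,\tau\ge0$, then $c(\alpha,\beta)\le\rho\,\sigma(\alpha)\tau(\beta)$ for $g$-almost every $(\alpha,\beta)$.
\end{definition}

Taking weak limits in $2fh\le tf^2+h^2/t$ for rational $t>0$ shows that $\rho(g)\le1$. One may regard $\rho(g)$ as a local and asymptotic form of the maximal correlation \cite{Wit75}.

An agent in cluster $\alpha$ moves on the torus $\T^d$ by $dX=(\nabla b+{\bf a})\,dt+dW$ and pays $\frac12|{\bf a}|^2+\ell_1[\mu](t,\alpha,X)$ per unit time. As in \cite{CHHJS}, the optimal control is $-\nabla v$, and the GMFG equations are
\begin{equation}\label{eq:gmfg}
\left\{
\begin{array}{l}
\partial_tv+\nabla b\cdot\nabla v-\frac12|\nabla v|^2+\frac12\Delta v+\ell_1[\mu]=0,\\[3pt]
\partial_t\mu=-\operatorname{div}_x\big((\nabla b-\nabla v)\mu\big)+\frac12\Delta\mu,\\[3pt]
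v(T,\alpha,x)=0,\qquad \mu(0,\alpha,x)=m_0(\alpha,x).
\end{array}\right.
\end{equation}
A \emph{profile} is a Borel map $\alpha\mapsto\mu(\alpha)\in C([0,T],\mathcal P(\T^d))$. A \emph{solution} of \eqref{eq:gmfg} is a profile $\mu$ together with functions $v(\alpha)\in C^{1,2}$ such that, for $\lambda$-almost every $\alpha$, the HJB equation holds classically and the FPK equation holds weakly. Throughout, $b$ and $m_0$ are Borel and smooth in $(t,x)$, they and each of their derivatives are bounded uniformly in $\alpha$, and $m_0(\alpha,\cdot)$ is a probability density.

The network enters through $\ell_1$. Let $\cD$ be the set of dyadic intervals. The \emph{view} of a profile from $\alpha$ is
$$V_\alpha\mu=\Big(\int_D\mu(\beta)\,g_\alpha(d\beta)\Big)_{D\in\cD}.$$
It records, at each time, the joint law of the node and the state of a random neighbour. The cost at $\alpha$ will be a function of the view. The basic example, with $\ell_2$ smooth and $k$ a weight, is
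\begin{equation}\label{eq:pair}
\ell_1[\mu](t,\alpha,x)=\int_I\int_{\T^d}\ell_2(x,y)\,\mu(t,\beta,dy)\,k(\alpha,\beta)\,g_\alpha(d\beta).
\end{equation}

\section{Some regularity results}\label{s:reg}

\subsection{Parabolic equations}
We first solve \eqref{eq:gmfg} at one node, with $\ell_1[\mu]$ replaced by a given function $f(t,x)$. The method is that of \cite{CHHJS}.

\begin{lemma}\label{l:pde}
Let $|f|_{0,1}\le M$. The system at node $\alpha$ has a unique solution $(v,\mu)$, and we write $\mu=R_\alpha(f)$. The map $(\alpha,f)\mapsto R_\alpha(f)$ is Borel and takes values in a compact convex set $\cK\subset C([0,T]\times\T^d)$ of flows of probability densities. If also $|f'|_{0,1}\le M$, then
\begin{equation}\label{eq:R}
|R_\alpha(f)-R_\alpha(f')|_0\le C\int_0^T\sup_x|f-f'|\,dt .
\end{equation}
Both $\cK$ and $C$ depend only on $M,T,b,m_0$.
\end{lemma}
\begin{proof}
Put $\tilde f=f+\partial_tb+\frac12|\nabla b|^2+\frac12\Delta b$. The Hopf-Cole transform $w=e^{b-v}$ turns the HJB equation into the first of the problems
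\begin{align*}
\partial_tw+\tfrac12\Delta w&=\tilde fw, & w(T)&=e^{b(T)},\\
\partial_t\hat w-\tfrac12\Delta\hat w&=-\tilde f\hat w, & \hat w(0)&=m_0/w(0).
\end{align*}
Since $\tilde f$ is continuous and Lipschitz in $x$, both have unique classical solutions \cite[Chapter 1]{Fri64}, given by the Feynman-Kac formula. The product $\mu=w\hat w$ solves the FPK equation. It is the only weak solution, because the drift $\nabla\log w$ is bounded and Lipschitz in $x$.

The Feynman-Kac formula shows that $w$ and $\hat w$ are Borel in $(\alpha,f)$, and that $w$, $1/w$, $\hat w$ are uniformly bounded and uniformly Lipschitz in $x$. By Duhamel's formula they are uniformly $\frac12$-H\"older in $t$, so the Arzel\`a-Ascoli theorem provides $\cK$. If $\delta$ is the integral in \eqref{eq:R}, the Feynman-Kac formula gives $e^{-\delta}w'\le w\le e^{\delta}w'$ and $e^{-2\delta}\hat w'\le\hat w\le e^{2\delta}\hat w'$. This yields \eqref{eq:R}.
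\end{proof}

Next we prescribe the density and compute a cost that produces it. Let $\cH=L^2((0,T)\times\T^d)$. Fix $\varsigma\in C_c^\infty(0,T)$ with $\int\varsigma^2=1$, and put $a_0=1/(4|\varsigma|_0)$. The functions $e_i=\sqrt2\,\varsigma(t)\cos(2\pi ix_1)$, $i\ge1$, are orthonormal in $\cH$.

\begin{lemma}\label{l:inverse}
Let $b=0$ and $m_0=1$. For each sequence $Y$ with $|Y_i|\le2^{-i}a_0$ there is a smooth function $f^Y$ such that $R_\alpha(f^Y)=1+\sum_iY_ie_i$. Moreover $f^0=0$ and, for every $r$,
$$|f^Y-f^{Y'}|_{C^r}\le C_r\sum_ii^{r+3}|Y_i-Y_i'|.$$
\end{lemma}
\begin{proof}
The function $\mu=1+\sum Y_ie_i$ is at least $\frac12$ and is bounded in every $C^r$, uniformly in $Y$. Define $v=v(t,x_1)$ by $v(t,0)=0$ and
$$\mu\,\partial_1v=\int_0^{x_1}\partial_t\mu\,dx_1-\tfrac12\partial_1\mu-j(t),$$
where $j(t)$ is chosen so that $\int_0^1\partial_1v\,dx_1=0$. Then $v$ is smooth and periodic, it vanishes near $t=T$, and the FPK equation holds. Set $f^Y=-\partial_tv+\frac12|\nabla v|^2-\frac12\Delta v$. These formulas define a Lipschitz map from bounded subsets of $\{\mu\in C^{r+3}:\mu\ge\frac12\}$ to $C^r$.
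\end{proof}

\subsection{Oscillations on the network}
Averaging over any fixed set of neighbours damps oscillations by the factor $\rho(g)$.

\begin{lemma}\label{l:damp}
Let $f_n$ be Borel maps from $I$ into one compact subset of a separable Hilbert space, tending weakly to $0$, and let $D\subset I$ be Borel. If $\|f_n\|^2\wto\sigma^2$ and $\|P(1_Df_n)\|^2\wto\tau^2$, then $\tau\le\rho(g)P(1_D\sigma)$ almost everywhere.
\end{lemma}
\begin{proof}
The maps $h_n=P(1_Df_n)$ also take values in a compact set and tend weakly to $0$. Expand both sequences in an orthonormal basis. Along a subsequence, for each $i$, the functions $(f_n^i)^2$, $(h_n^i)^2$ and $h_n^i(\alpha)f_n^i(\beta)$ have weak limits $\sigma_i^2$, $\tau_i^2$ and $c_i$. By compactness the tails of the expansions are uniformly small. Hence $\sigma^2=\sum\sigma_i^2$, $\tau^2=\sum\tau_i^2$, and
$$\langle h_n(\alpha),f_n(\beta)\rangle\wto\sum_ic_i\le\rho(g)\sum_i\tau_i(\alpha)\sigma_i(\beta)\le\rho(g)\tau(\alpha)\sigma(\beta).$$
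For Borel $A$ we have $\int_A\|h_n\|^2d\lambda=\int_{A\times D}\langle h_n(\alpha),f_n(\beta)\rangle\,dg$. In the limit, $\int_A\tau^2d\lambda\le\rho(g)\int_A\tau P(1_D\sigma)\,d\lambda$, and $A$ is arbitrary.
\end{proof}

\begin{lemma}\label{l:values}
\begin{enumerate}
\item $\rho(g)=0$ if and only if $P:L^\infty(\lambda)\to L^1(\lambda)$ is compact. This holds whenever $g\ll\lambda\otimes\lambda$.
\item If $g_\alpha$ has an atom for all $\alpha$ in a set of positive measure, then $\rho(g)=1$.
\item The noisy cube with parameter $r$ is connected and has $\rho(g)=r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Compactness means that $\|Ph_n\|_1\to0$ for every null sequence. This follows from $\rho(g)=0$ by Lemma \ref{l:damp}. Conversely it gives $\int_{A\times B}c\,dg=\lim\int_Af_nP(1_Bh_n)\,d\lambda=0$ for all rectangles, so $c=0$. If $g\ll\lambda\otimes\lambda$, then $Ph_n\to0$ almost everywhere.

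(2) For some $\epsilon>0$, the set $A$ of nodes $\alpha$ at which $g_\alpha$ has an atom of mass at least $\epsilon$ has positive measure. Let $\alpha^*$ be the smallest such atom; it is a Borel function of $\alpha\in A$. The image $\nu$ of $\lambda|_A$ under $\alpha\mapsto\alpha^*$ satisfies $\epsilon\nu\le\lambda$. Let $h_n$ be a null sequence with values $\pm1$. Then $f_n(\alpha)=1_A(\alpha)h_n(\alpha^*)$ is a null sequence, and $f_n(\alpha)h_n(\beta)=1$ on the set $\{(\alpha,\alpha^*):\alpha\in A\}$, which has positive $g$-measure.

(3) The Walsh functions diagonalize $P$ with eigenvalues $1,r,r^2,\dots$, so $P$ has norm $r$ on functions of mean zero. In particular $g$ is connected. On a dyadic square $D\times D'$, the measure $g$ is a scaled copy of itself. Therefore the mean of $c$ over the square is at most $r$ times the root mean square of $\sigma$ over $D$ times that of $\tau$ over $D'$. Martingale convergence gives $c\le r\sigma\tau$. The Rademacher functions give equality.
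\end{proof}

\section{Existence}\label{s:exist}

\subsection{Assumptions}
Views belong to $\mathcal S^{\cD}$, where $\mathcal S$ is the space of continuous flows of subprobability measures on $\T^d$. We give $\mathcal S^{\cD}$ the product topology.

\begin{assumption}\label{a:cont}
$\ell_1[\mu](\cdot,\alpha,\cdot)=F(\alpha,V_\alpha\mu)$, where $F:I\times\mathcal S^{\cD}\to C([0,T]\times\T^d)$ is Borel and $|F|_{0,1}$ is bounded. For each $\alpha$, the map $F(\alpha,\cdot)$ is continuous on the set of all views from $\alpha$.
\end{assumption}

The next assumption is not needed for existence, but our counterexamples satisfy it. It implies the bound and the Lipschitz condition placed on the cost in \cite{CHHJS}.

\begin{assumption}\label{a:lip}
For every $r$ there is a constant $C_r$ such that, for all profiles and all $\alpha$,
$$|\ell_1[\mu](\alpha)|_{C^r}\le C_r,\qquad |\ell_1[\mu](\alpha)-\ell_1[\mu'](\alpha)|_{C^r}\le C_r\sup_{t,\beta}d_1(\mu(t,\beta),\mu'(t,\beta)).$$
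\end{assumption}

Suppose $k$ is a real Borel function with $k(\alpha,\cdot)\in L^1(g_\alpha)$ for all $\alpha$. Its dyadic averages with respect to $g_\alpha$ converge to it in $L^1(g_\alpha)$. Hence
\begin{equation}\label{eq:read}
\int_Ik(\alpha,\beta)\mu(\beta)\,g_\alpha(d\beta)
\end{equation}
is a limit, uniformly in $\mu$, of finite linear combinations of coordinates of $V_\alpha\mu$. It is therefore a continuous function of the view, jointly Borel with $\alpha$. In particular the cost \eqref{eq:pair} satisfies A\ref{a:cont}.

\subsection{Operator $\Phi$}
Under A\ref{a:cont}, the best response to a profile $\mu$ is the profile
$$\Phi(\mu)(\alpha)=R_\alpha\big(F(\alpha,V_\alpha\mu)\big)\in\cK.$$
The solutions of \eqref{eq:gmfg} correspond to the profiles with $\mu=\Phi(\mu)$ almost everywhere.

\begin{definition}\label{d:gain}
The equations have gain $L$ if there is a weight $k$ such that
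\begin{equation}\label{eq:gain}
\|\Phi(\mu)(\alpha)-\Phi(\mu')(\alpha)\|_\cH^2\le L^2P_k\big(\|\mu-\mu'\|_\cH^2\big)(\alpha)
\end{equation}
for every $\alpha$ and all profiles $\mu,\mu'$ whose densities are bounded in $\cH$.
\end{definition}

If $L<1$, then $\Phi$ is a contraction for $\sup_\alpha\|\cdot\|_\cH$ on every network.

\subsection{Existence below the critical gain}

\begin{theorem}\label{t:exist}
Let $g$ be a network and let A\ref{a:cont} hold. Suppose that $\rho(g)=0$, or that the equations have gain $L$ with $L\rho(g)<1$. Then \eqref{eq:gmfg} has a solution.
\end{theorem}
\begin{proof}
We use only $\cK$-valued profiles. On the compact set $[0,1]\cdot\cK$, the topologies of $\cH$ and $\mathcal S$ agree. For each $\alpha$, these profiles form a weakly compact subset of $L^2(g_\alpha;\cH)$, so their views from $\alpha$ form a compact set. On that set $\Phi(\mu)(\alpha)$ is a uniformly continuous function of the view.

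Let $\Pi_n$ be the conditional expectation, under $\lambda$, on the $n$th dyadic partition $\cD_n$. The map $\Pi_n\Phi$ sends the compact convex set $\cK^{\cD_n}$ of step profiles continuously into itself. By Schauder's theorem it has a fixed point $\mu_n$. Along a subsequence $\mu_n\wto\mu$ for some $\cK$-valued profile $\mu$. With $f_n=\mu_n-\mu$, we may also assume
$$\|f_n\|_\cH^2\wto\sigma^2,\qquad\|P(1_Df_n)\|_\cH^2\wto\tau_D^2\quad(D\in\cD),\qquad\|\Phi(\mu_n)-\Phi(\mu)\|_\cH^2\wto\Gamma^2.$$
By Jensen's inequality, $\|\mu_n-\Pi_n\Phi(\mu)\|_\cH^2\le\Pi_n\|\Phi(\mu_n)-\Phi(\mu)\|_\cH^2$. The operators $\Pi_n$ are self-adjoint and tend strongly to the identity. Taking weak limits therefore gives
\begin{equation}\label{eq:defect}
\sigma^2+\|\mu-\Phi(\mu)\|_\cH^2\le\Gamma^2 .
\end{equation}
Let $S=\|\sigma\|_\infty$, which is finite. Lemma \ref{l:damp} gives $\tau_D(\alpha)\le\rho(g)S\,g_\alpha(D)$.

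If $\rho(g)=0$, then $V_\alpha\mu_n\to V_\alpha\mu$ almost everywhere along a further subsequence. Hence $\Gamma=0$, and \eqref{eq:defect} finishes the proof.

Now assume \eqref{eq:gain}. Let $\Pi_N^\alpha$ be the conditional expectation on $\cD_N$ under $g_\alpha$. A profile $\mu'$ and the profile $\Pi_N^\alpha\mu'$ have views from $\alpha$ that agree on $\cD_0,\dots,\cD_N$. By uniform continuity,
$$\omega_N(\alpha):=\sup_{\mu'\in\{\mu,\mu_1,\mu_2,\dots\}}\|\Phi(\mu')(\alpha)-\Phi(\Pi_N^\alpha\mu')(\alpha)\|_\cH\to0\qquad(N\to\infty).$$
Apply \eqref{eq:gain} at $\alpha$ to $\Pi_N^\alpha\mu_n$ and $\Pi_N^\alpha\mu$. As $\cK$ is bounded, we get
$$\|\Phi(\mu_n)(\alpha)-\Phi(\mu)(\alpha)\|_\cH^2\le C\omega_N(\alpha)+L^2\sum_{D}P_k1_D(\alpha)\,\frac{\|P(1_Df_n)(\alpha)\|_\cH^2}{g_\alpha(D)^2},$$
where the sum is over the $D\in\cD_N$ with $g_\alpha(D)>0$. The quotients are uniformly bounded, and their weak limits are at most $\rho(g)^2S^2$. Letting $n\to\infty$ and then $N\to\infty$ gives $\Gamma\le L\rho(g)S$. By \eqref{eq:defect}, $S\le L\rho(g)S$. Hence $S=0$, $\Gamma=0$ and $\mu=\Phi(\mu)$.
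\end{proof}

\subsection{Further remarks on existence}
By \eqref{eq:R}, the cost \eqref{eq:pair} has gain $CT|\ell_2|_0$, with $C$ independent of $g$ and $k$. For given data and any horizon, the equations are therefore solvable on every network whose residual correlation is small enough. This includes noisy cubes with small $r$, where $P$ is not compact and $\Phi$ need not be a contraction.

The Schauder argument in \cite{CHHJS} treats as compact a set of profiles that is equicontinuous in $t$ but not in $\alpha$. For costs built from a graphon, Lemma \ref{l:values}(1) supplies the missing compactness. The next section shows that, for costs measurable in $\alpha$, boundedness and Lipschitz continuity alone do not give a solution.

\section{Nonexistence}\label{s:non}

All three constructions contradict the same fact: $\Pi_nz\to z$ for every bounded Borel function $z$. We write $[y]_M$ for the point of $[-M,M]$ nearest to $y$, $[y]=[y]_1$, and $[y]^+$ for the nearest point of $[0,1]$.

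\subsection{Reduction to a scalar equation}
A \emph{reading} of a bounded Borel function $y$ is an integral $\int k(\alpha,\beta)y(\beta)g_\alpha(d\beta)$, where $k$ is Borel and $|k|$ is a constant multiple of a weight. A \emph{gate} is a $[-1,1]$-valued Borel function of $\alpha$ and of finitely many readings of its inputs, Lipschitz in the readings uniformly in $\alpha$. A \emph{circuit} $C$ is a finite list of gates. The inputs of each gate are a function $u$ and the outputs of earlier gates. The last gate takes values in $[0,1]$, and $C(u)$ denotes its output.

A \emph{rule} with constants $L_0$ and $(\epsilon_n)$ is a function $\psi_\alpha(u,c)\in[-1,1]$ of $\alpha$, of finitely many readings of $u$, and of $c\in[0,1]^{\mathbb N}$. It is Borel, it is continuous in the readings and in $c$, and for some weight $k$ it satisfies
$$|\psi_\alpha(u,c)-\psi_\alpha(u',c')|\le L_0P_k|u-u'|(\alpha)+\sum_n\epsilon_n|c_n-c_n'|.$$

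\begin{lemma}\label{l:reduce}
Let $L_0<L$, and let $C_1,C_2,\dots$ be circuits. There are $\epsilon_n\in(0,1)$ with the following property. For every rule $\psi$ with constants $L_0$ and $(\epsilon_n)$ there is a cost satisfying A\ref{a:cont} and A\ref{a:lip} for which \eqref{eq:gmfg}, with $b=0$ and $m_0=1$, has gain $L$. Any solution of \eqref{eq:gmfg} yields a Borel function $u:I\to[-1,1]$ with
\begin{equation}\label{eq:scalar}
u(\alpha)=\psi_\alpha\big(u,(C_n(u)(\alpha))_{n\ge1}\big)\quad\hbox{for almost every }\alpha.
\end{equation}
\end{lemma}
\begin{proof}
List the gates of all the circuits consecutively as $\phi_2,\phi_3,\dots$, and let $\phi_{i(n)}$ be the last gate of $C_n$. Regard $\phi_i$ as a function of $y=(y_1,y_2,\dots)$, where $y_1$ stands for $u$ and $y_j$ for the output of $\phi_j$. There are constants $L_i$ and weights $k_i$ with
$$|\phi_i(y)-\phi_i(y')|\le L_iP_{k_i}\big(\max_{j<i}|y_j-y_j'|\big).$$
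Put $a_1=a_0/2$. For $i\ge2$ choose $0<a_i\le a_{i-1}/2$ with $a_iL_i\le(L-L_0)2^{-i}a_{i-1}$. Set $\epsilon_n=a_{i(n)}/a_1$.

For a profile $\mu$ let $Y_i(\beta)=\int_0^T\int e_i\,d\mu(t,\beta)\,dt$ and $y_i=Y_i/a_i$. Define
$$\Psi_1=a_1\psi\big(y_1,(\phi_{i(n)}(y))_n\big),\qquad\Psi_i=a_i\phi_i(y)\quad(i\ge2),\qquad\ell_1[\mu](\alpha)=f^{\Psi(\alpha)},$$
with $f^Y$ from Lemma \ref{l:inverse}. This cost satisfies A\ref{a:cont}, by that lemma and the remark on \eqref{eq:read}. For two profiles,
\begin{align*}
|\Psi_i-\Psi_i'|&\le(L-L_0)2^{-i}P_{k_i}\big(\max_{j<i}|Y_j-Y_j'|\big)\qquad(i\ge2),\\
|\Psi_1-\Psi_1'|&\le L_0P_k|Y_1-Y_1'|+\sum_{i\ge2}|\Psi_i-\Psi_i'|.
\end{align*}
Since $|Y_j-Y_j'|\le Cj\sup_{t,\beta}d_1(\mu,\mu')$, Lemma \ref{l:inverse} gives A\ref{a:lip}. Also $\Phi(\mu)=1+\sum\Psi_ie_i$ and $|Y_j-Y_j'|\le\|\mu-\mu'\|_\cH$. Therefore
$$\|\Phi(\mu)-\Phi(\mu')\|_\cH\le LP_{\tilde k}\|\mu-\mu'\|_\cH,\qquad L\tilde k=L_0k+2(L-L_0)\sum_{i\ge2}2^{-i}k_i.$$
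The function $\tilde k$ is a weight, so \eqref{eq:gain} follows from Jensen's inequality.

At a solution, $Y_i=\Psi_i$ almost everywhere for every $i$. By induction on $i$, the functions $y_i$ are then the outputs of the gates for the input $u=[y_1]$, and \eqref{eq:scalar} holds.
\end{proof}

\subsection{Networks with almost invariant sets}
Let $\bar P_N=\frac1N\sum_{i=1}^NP^i$. We call $g$ \emph{strongly ergodic} if
$$\inf_N\ \sup_{|f|\le1}\Big\|\bar P_Nf-\int f\,d\lambda\Big\|_1=0.$$
In this subsection $g$ is connected and not strongly ergodic. The form
$$\cE(f)=\tfrac12\int(f(\alpha)-f(\beta))^2dg=\langle f,f-Pf\rangle$$
is weakly lower semicontinuous. By connectedness it vanishes only on constants. Thus for uniformly bounded $f_j$,
\begin{equation}\label{eq:slow}
\cE(f_j)\to0\quad\hbox{implies}\quad f_j-\int f_j\,d\lambda\wto0 .
\end{equation}
For a symmetric Borel set $E\subset I^2$, put $q_E(\alpha)=g_\alpha\{\beta:(\alpha,\beta)\in E\}$.

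\begin{lemma}\label{l:classes}
There is $p_0>0$ with the following property. Let $\mathcal A$ be a finite Borel partition of $I$, let $E$ be symmetric with $q_E>0$ almost everywhere, and let $\eta>0$. Then there is a Borel map $\iota:I\to\{1,2,3,4\}$ such that, with $E_\iota=\{(\alpha,\beta):\iota(\alpha)=\iota(\beta)\}$,
$$g(E_\iota)\ge1-\eta,\qquad\lambda(A\cap\iota^{-1}(i))\ge p_0\lambda(A)\ \ (A\in\mathcal A,\ i\le4),\qquad q_{E\cap E_\iota}>0\ \hbox{ a.e.}$$
\end{lemma}
\begin{proof}
There are $c>0$ and functions $z_N=\bar P_Nf_N$, with $|f_N|\le1$, such that $\|z_N-\int z_N\|_1\ge c$. Also $\cE(z_N)\le2/N$. For the level sets $S^t=\{z_N>t\}$ we have
$$\int_{-1}^1g(S^t\times(S^t)^c)\,dt=\tfrac12\int|z_N(\alpha)-z_N(\beta)|\,dg\to0,\qquad\int_{-1}^1\lambda(S^t)\lambda((S^t)^c)\,dt\ge\frac c2.$$
So there are sets $S_j$ with $\cE(1_{S_j})\to0$ and $\lambda(S_j)\to p\in(0,1)$. By \eqref{eq:slow}, $1_{S_j}\wto p$. Put $p_0=\frac12\min(p,1-p)^2$. Take $j$ large and then $j'$ large, and let $\iota$ label the four classes generated by $S_j$ and $S_{j'}$. The first two properties then hold with room to spare.

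Call $\alpha$ \emph{content} if $q_{E\cap E_\iota}(\alpha)>0$. The integral of $q_E$ over the other nodes is at most $1-g(E_\iota)$, so their measure is as small as we like. We change $\iota$ only on these nodes, which preserves the first two properties. Let $i$ run periodically through $1,2,3,4$. At each step, move to class $i$ every node that is not content and has a positive mass of $E$-neighbours in class $i$. Such a node becomes content. By the symmetry of $g$, both ends of almost every edge of $E\cap E_\iota$ are content, and neither end moves. Up to null sets, content nodes therefore stay content, and each node moves at most once. A node that never became content would eventually have a positive mass of $E$-neighbours settled in one class, and would then move. So the limiting labelling has the third property.
\end{proof}

\begin{lemma}\label{l:slow}
For every $L_0>1$ there is a rule with constant $L_0$, independent of $c$, for which \eqref{eq:scalar} has no solution.
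\end{lemma}
\begin{proof}
Fix $\vartheta\in(0,1]$ with $1+2\vartheta\le L_0$. Let $\mathcal G$ be the group generated by the matrices $\operatorname{diag}(e^t,e^{-t})$ and the swap of the two coordinates. Let $\|h\|$ denote the largest absolute entry of a matrix, so $\|h\|=\|h^{-1}\|$ on $\mathcal G$. With ${\bf e}(u)=(1+u,1-u)^{\mathsf T}$, the group acts on $[-1,1]$ by $h\,{\bf e}(u)=w\,{\bf e}(h\cdot u)$, $w>0$. In the coordinate $x=\operatorname{artanh}u\in[-\infty,\infty]$, it acts by the maps $x\mapsto\pm x+t$.

We construct maps $U_n:I\to\mathcal G$ with finitely many values, and symmetric sets $E_n$. We require that $U_n(\alpha)=U_n(\beta)$ on $E_n$ and that $q_n:=q_{E_n}>0$ almost everywhere. With $h=U_n(\alpha)U_n(\beta)^{-1}$, put
$$W_n(\alpha,\beta)=\mathrm{Id}\ \hbox{ on }E_n,\qquad W_n(\alpha,\beta)=\vartheta\,q_n(\alpha)q_n(\beta)\,h/\|h\|\ \hbox{ off }E_n.$$
Thus $W_n=\kappa_nh$ for a symmetric scalar function $\kappa_n$ that is positive almost everywhere. For a matrix function $W$ and $|u|\le1$, define the residual
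$$\mathcal R(W,u)=\int_I\Big|\int_I\det\big({\bf e}(u(\alpha)),W(\alpha,\beta){\bf e}(u(\beta))\big)g_\alpha(d\beta)\Big|\,\lambda(d\alpha).$$
It satisfies $|\mathcal R(W,u)-\mathcal R(W',u)|\le4\|W-W'\|_{L^1(g)}$.

\emph{Step 1: the induction.} Start from $U_0=\mathrm{Id}$ and $E_0=I^2$. Given $U_{n-1}$, choose $R$ such that all its values act as $x\mapsto\pm x+t$ with $|t|\le R-1$. Let $h_1,\dots,h_4$ act as $x\mapsto\pm x\pm R$. For each $x$, one of its four images is at least $R$ and one is at most $-R$. Hence for all $\alpha\in I$, $s\in[-1,1]$ and $y\in\mathbb R$,
\begin{equation}\label{eq:spread}
\sum_{i=1}^4|U_{n-1}(\alpha)h_i\cdot s-y|\ge2\tanh1>1 .
\end{equation}
Apply Lemma \ref{l:classes} to $E_{n-1}$, to the partition $\mathcal A$ generated by $\cD_n$ and $U_{n-1}$, and to a number $\eta$ specified in Step 3. Put $U_n=U_{n-1}h_\iota$ and $E_n=E_{n-1}\cap E_\iota$. On $E_\iota$ we have $U_n(\alpha)U_n(\beta)^{-1}=U_{n-1}(\alpha)U_{n-1}(\beta)^{-1}$. So
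\begin{equation}\label{eq:close}
\|q_n-q_{n-1}\|_1\le\eta,\qquad\|W_n-W_{n-1}\|_{L^1(g)}\le3\eta .
\end{equation}

\emph{Step 2: approximate solutions oscillate.} We claim that for some $\eta_n>0$,
\begin{equation}\label{eq:cert}
\mathcal R(W_n,u)\le\eta_n\quad\hbox{implies}\quad\|u-\Pi_nu\|_1\ge p_0/2.
\end{equation}
Write $U_n^{-1}{\bf e}(u)=w\,{\bf e}(s)$. Here $w$ has a positive lower bound independent of $u$. The determinant in $\mathcal R(W_n,u)$ equals $2\det U_n(\alpha)\,\kappa_nw(\alpha)w(\beta)(s(\alpha)-s(\beta))$. Multiply it by $s(\alpha)\det U_n(\alpha)$, integrate, and use symmetry. This gives
$$\int\kappa_nw(\alpha)w(\beta)(s(\alpha)-s(\beta))^2dg\le\mathcal R(W_n,u).$$
If the claim fails, there are thus $u_j=U_n\cdot s_j$ with $\cE(s_j)\to0$ and $\|u_j-\Pi_nu_j\|_1<p_0/2$. Along a subsequence, $\Pi_nu_j$ converges to a step function $y$, and the law of $s_j$ converges to a probability measure $\nu$. By \eqref{eq:slow}, $\varphi(s_j)\wto\int\varphi\,d\nu$ for every Lipschitz $\varphi$. Since $U_{n-1}$ and $y$ are constant on each $A\in\mathcal A$, \eqref{eq:spread} gives
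$$\lim_j\|u_j-y\|_1=\sum_{A\in\mathcal A}\sum_{i=1}^4\lambda(A\cap\iota^{-1}(i))\int|U_{n-1}(A)h_i\cdot s-y(A)|\,\nu(ds)\ge p_0.$$
This contradiction proves \eqref{eq:cert}.

\emph{Step 3: the limit.} By \eqref{eq:close}, we can take $\eta$ so small at each stage that $W_n\to W$ in $L^1(g)$ and, for all $n$,
$$4\|W-W_n\|_{L^1(g)}\le\eta_n,\qquad\lambda\{q_n<(1-2^{-n})q_{n-1}\}\le2^{-n}.$$
Let $E=\bigcap E_n$. By the Borel-Cantelli lemma, $q=q_E=\lim q_n$ is positive almost everywhere. We take a version of $W$ that equals $\mathrm{Id}$ on $E$ and has entries in $[0,\vartheta q(\alpha)]$ off $E$. Put $\psi_\alpha=0$ where $q=0$, and elsewhere
$$\binom{y_1}{y_2}=\frac1{q(\alpha)}\int W(\alpha,\beta){\bf e}(u(\beta))\,g_\alpha(d\beta),\qquad\psi_\alpha(u)=\Big[\frac{y_1-y_2}{\max(y_1+y_2,2)}\Big].$$
The last expression is $\frac12$-Lipschitz in each of $y_1-y_2$ and $y_1+y_2$. The edges of $E$ contribute the constant $2$ to $y_1+y_2$. Hence
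$$|\psi(u)-\psi(u')|\le P_{1_E/q}|u-u'|+2\vartheta P|u-u'|,$$
and $\psi$ is a rule with constant $L_0$. If $u=\psi(u)$, then $y_1,y_2\ge0$ and $y_1+y_2\ge2$. So ${\bf e}(u)$ is parallel to $(y_1,y_2)^{\mathsf T}$, that is, $\mathcal R(W,u)=0$. Now \eqref{eq:cert} gives $\|u-\Pi_nu\|_1\ge p_0/2$ for all $n$, which is impossible.
\end{proof}

\subsection{Switches}
On a strongly ergodic network, circuits can detect the scale at which a function stops oscillating.

\begin{lemma}\label{l:switch}
Let $g$ be strongly ergodic, let $\delta>0$, and let $z$ be the output of a gate with the single input $u$. There are numbers $\bar c_n=\bar c_n(u)\in[0,1]$, $n\ge1$, such that:
\begin{enumerate}
\item For every $u$ there is $n\ge1$ with $\bar c_j=0$ for $j<n$, $\bar c_{n+1}=1$, and $\|z-\Pi_nz\|_2<\delta$.
\item For every $n$ and $\eta>0$ there is a circuit $C_n$ with $\|C_n(u)-\bar c_n(u)\|_1\le\eta$ for all $u$.
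\end{enumerate}
\end{lemma}
\begin{proof}
The numbers $\Theta_n=\|z-\Pi_nz\|_2^2$ decrease to $0$. Put $\delta_n=\delta^2(1-2^{-n})$. Let $\chi_n$ equal $1$ on $(-\infty,\delta_n]$, equal $0$ on $[\delta_{n+1},\infty)$, and be affine in between. Set $\bar c_n=\chi_n(\Theta_n)$. If $n$ is the first index with $\bar c_n>0$, then $\Theta_{n+1}\le\Theta_n<\delta_{n+1}$. This proves (1).

The number $\bar c_n$ is a Lipschitz function of the integrals of $z^2$ and of $1_Dz$, $D\in\cD_n$. Each of these integrands is the output of a gate, and so are its images under $P,\dots,P^{N-1}$. Let the last gate evaluate the same Lipschitz function with each integral $\int y\,d\lambda$ replaced by $[\bar P_Ny]$. Strong ergodicity gives (2) for a suitable $N$.
\end{proof}

\subsection{Neighbourhoods with atoms}
An atom lets a node hear the exact echo of its own value. An arbitrarily weak force can then dictate that value.

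\begin{lemma}\label{l:atom}
Let $g$ be strongly ergodic, and let $g_\alpha$ have an atom for all $\alpha$ in a set of positive measure. There are circuits $C_n$ such that, for all $\epsilon_n\in(0,1)$, some rule with constants $1$ and $(\epsilon_n)$ makes \eqref{eq:scalar} unsolvable.
\end{lemma}
\begin{proof}
Take $A$, $\alpha^*$ and $\nu$ from the proof of Lemma \ref{l:values}(2). After shrinking $A$, either $\alpha^*=\alpha$ on $A$, or $A$ and its image lie in disjoint intervals. Let
$$A_\beta=\{\alpha\in A:\alpha^*=\beta\},\qquad B=\{\beta:g_\beta(A_\beta)>0\}.$$
Then $B=A$ or $B\cap A=\emptyset$. By the symmetry of $g$, $\alpha^*\in B$ for almost every $\alpha\in A$. For $\beta\in B$ let $\hat u(\beta)$ be the mean of $u$ over $A_\beta$ under $g_\beta$. Both $\hat u$ and $\alpha\mapsto1_A(\alpha)u(\alpha^*)$ are readings.

Let $\delta=\lambda(A)/10$. Since $\nu$ has no atoms, $L^2(\nu)$ contains an orthogonal sequence $\gamma_n$ with values $\pm1$. The functions $\gamma_n^*(\alpha)=1_A(\alpha)\gamma_n(\alpha^*)$ tend weakly to $0$. Passing to a subsequence, we assume $\|\Pi_n\gamma_n^*\|_2\le\delta$. Apply Lemma \ref{l:switch} to $z(\alpha)=1_A(\alpha)[u(\alpha^*)]$. As $\nu$ is at most a multiple of $\lambda$, we can choose the circuits so that, for every $u$, the set
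$$G=\{|C_n(u)-\bar c_n(u)|<1/3\ \hbox{ for all }n\}$$
satisfies $\nu(G^c)\le\delta$.

Put $w_n=[3c_n-1]^+\prod_{j<n}(1-[3c_j-1]^+)$, and choose $\epsilon_n'>0$ with $6\sum_{n\ge j}\epsilon_n'\le\epsilon_j$ for all $j$. Define the rule by
$$\psi=[\hat u]+\sum_n\epsilon_n'w_n(\gamma_n-[\hat u])\ \hbox{ on }B,\qquad\psi=z\ \hbox{ off }B.$$
It has the required constants. If $u$ solves \eqref{eq:scalar}, then $\hat u=u$ almost everywhere on $B$, so $\sum\epsilon_n'w_n(\gamma_n-u)=0$ there. Take $n$ from Lemma \ref{l:switch}(1). On $G$ we have $w_n+w_{n+1}=1$, and all other $w_j$ vanish. Hence $u=\gamma_n$ almost everywhere on $B\cap G\cap\{\gamma_n=\gamma_{n+1}\}$. For $\zeta=(\gamma_n^*+\gamma_{n+1}^*)/2$ this gives
$$\langle z,\zeta\rangle\ge\|\zeta\|_2^2-2\nu(G^c)\ge3\delta.$$
But $\langle z,\zeta\rangle=\langle z-\Pi_nz,\zeta\rangle+\langle z,\Pi_n\zeta\rangle\le2\delta$, a contradiction.
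\end{proof}

\subsection{Neighbourhoods without atoms}
In this subsection $g_\alpha$ has no atoms for almost every $\alpha$, and $K\rho(g)>1$. Given a symmetric set $E$ with $g(E)>0$, let $g'=g|_E/g(E)$. Let $\lambda'\le\lambda/g(E)$ be its marginal, and let $Q=P_{1_E/q_E}$ be its averaging operator. Norms and inner products below refer to $\lambda'$.

A sequence of Borel maps $F_j:I\to\mathbb R^{N_j}$ is called \emph{fine} if $|F_j|\le1$ and $|\int eF_j\,d\lambda'|\to0$ for every $e\in L^2(\lambda')$. We first find a fine sequence that is reproduced by averaging followed by a gain of at most $K$.

\begin{lemma}\label{l:wave}
There are a set $E$, a Borel function $\kappa:I\to[0,K]$, a number $a>0$ and a fine sequence with $\|F_j\|_2^2\ge2a$ and $\|F_j-\kappa QF_j\|_2\to0$.
\end{lemma}
\begin{proof}
By Definition \ref{d:rho}, there are null sequences $f_j,h_j$, a number $r>1/K$ and a set $E_0$ of positive $g$-measure on which $c>r\sigma(\alpha)\tau(\beta)$. Since $c\le\sigma\tau$ and the diagonal is null, we may assume that $E_0\subset D\times D'$ for disjoint intervals $D,D'$, and that $\sigma(\alpha),\tau(\beta)\ge\epsilon>0$ on $E_0$. Let $E$ be the union of $E_0$ and its transpose, and let
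$$s_j=1_Df_j/\max(\sigma,\epsilon)+1_{D'}h_j/\max(\tau,\epsilon).$$
Under $\lambda'$ we have $s_j\wto0$, $s_j^2\wto1$ and $\lim\langle s_j,Qs_j\rangle\ge r$. By Mazur's lemma, some convex combinations $\sum t_is_i^2$, with indices tending to infinity, converge strongly to $1$. Projecting the vectors $(\sqrt{t_i}\,s_i)_i$ onto the unit ball changes them by $o(1)$ in $L^2$. The result is a fine sequence along which
$$J(F):=K\langle F,QF\rangle-\|F\|_2^2$$
has lower limit at least $Kr-1>0$.

Let $J^*>0$ be the supremum of $\limsup J(F_j)$ over all fine sequences. A diagonal argument gives a fine sequence with $J(F_j)\to J^*$. Both properties survive the passage to vectors $(\sqrt{t_i}F_i)_i$. By Mazur's lemma again, we may therefore assume that $|QF_j|$ converges in $L^2$ to a function $s$. Let $\kappa=\min(K,1/s)$, and let $G_j$ be the pointwise projection of $KQF_j$ onto the unit ball. Then $\|G_j-\kappa QF_j\|_2\to0$, so $(G_j)$ is fine.

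The projection property gives $\langle KQF_j-F_j,G_j-F_j\rangle\ge\|G_j-F_j\|_2^2$. With $t=1/(K+1)$, expanding the quadratic form yields
$$J(F_j+t(G_j-F_j))\ge J(F_j)+t\|G_j-F_j\|_2^2.$$
The definition of $J^*$ now forces $\|G_j-F_j\|_2\to0$. Finally, $\|F_j\|_2^2\ge J(F_j)/K$.
\end{proof}

The next lemma says that averaging $F_j$ over a suitable thin set of neighbours is as good as averaging over all of them. Let $g^{(2)}=\int g'_\alpha\otimes g'_\alpha\,\lambda'(d\alpha)$. Passing to a subsequence, we assume that $F_j(\beta)\cdot F_j(\beta')$ has a weak limit $c^{(2)}$ in $L^2(g^{(2)})$. For a set $A$ with an assigned density $p\in(0,1)$, put
\begin{gather*}
Q_Af=\frac{Q(1_Af)}{\max(Q1_A,p)},\\
\dfc(A)=\|p^{-1}Q1_A-1\|_1+\limsup_j\|p^{-1}Q(1_AF_j)-QF_j\|_1.
\end{gather*}
The operator $Q_A$ is given by a weight. For $|f|\le1$, $Q_Af$ differs from $p^{-1}Q(1_Af)$ by at most $(p^{-1}Q1_A-1)_+$. Therefore
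\begin{equation}\label{eq:QA}
\begin{gathered}
\|Q_Af\|_1\le p^{-1}\|1_Af\|_1,\qquad\|1-Q_A1\|_1\le\dfc(A),\\
\limsup_j\|Q_AF_j-QF_j\|_1\le\dfc(A).
\end{gathered}
\end{equation}

\begin{lemma}\label{l:thin}
For every density $p$ there are Borel sets with arbitrarily small $\dfc$.
\end{lemma}
\begin{proof}
For every set $A$,
\begin{multline*}
\|Q1_A-p\|_2^2+\lim_j\|Q(1_AF_j)-pQF_j\|_2^2\\
=\int(1_A(\beta)-p)(1_A(\beta')-p)(1+c^{(2)})\,dg^{(2)}.
\end{multline*}
Include each interval of $\cD_N$ in $A$ independently with probability $p$. The expectation of the right side is at most $2\sum_{D\in\cD_N}g^{(2)}(D\times D)$. This tends to $0$ because the measures $g'_\alpha$ have no atoms.
\end{proof}

\begin{lemma}\label{l:diffuse}
Suppose in addition that $g$ is strongly ergodic, and let $L_0>K$. There are circuits $C_n$ such that, for all $\epsilon_n\in(0,1)$, some rule with constants $L_0$ and $(\epsilon_n)$ makes \eqref{eq:scalar} unsolvable.
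\end{lemma}
\begin{proof}
We use disjoint sets $A_l$ and $A_l'$. The nodes of $A_l$ either amplify what they read from $A_{l+1}$ or emit a fixed pattern $\gamma_l$. The nodes of $A_l'$ hold the switch that decides between the two.

\emph{Step 1: constants and sets.} Take $E,\kappa,a,F_j$ from Lemma \ref{l:wave}. Choose $\Lambda>1$ and $\vartheta\in(0,1)$ with $K\Lambda+2\vartheta\le L_0$. Put $c_*=a^{5/2}/384$ and $\eta=a^2c_*/208$. Let $M_l=M\Lambda^l$, where $M\ge1$ is so large that $\sum_{l\ge0}K^le^{-M_l^2/2}\le\eta$.

There are pairwise disjoint sets $A_l,A_l'$, $l\ge1$, with densities $p_l,p_l'$, such that
\begin{equation}\label{eq:sets}
\dfc(A_l)\le\theta_{l-1},\qquad\dfc(A_l')\le p_l'\theta_l,\qquad\hbox{where }\ \theta_l=\frac{\eta\,p_1\cdots p_l}{2^lK^{l+1}M_l}.
\end{equation}
Indeed, choose sets in the order $A_1,A_1',A_2,\dots$. For each, first fix the density, and then use Lemma \ref{l:thin} to meet half of the bound in \eqref{eq:sets}. Each set then has measure at most twice its density. Deleting a set of measure $m$ from a set of density $p$ raises $\dfc$ by at most $2m/p$. If the densities decrease fast enough, we can thus delete from each set all the later ones and retain \eqref{eq:sets}.

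For $l\ge0$ let $T_l=\kappa Q_{A_{l+1}}$. Define measures by $\lambda_0=\lambda'$ and $\int f\,d\lambda_l=\int T_0\cdots T_{l-1}f\,d\lambda'$. By \eqref{eq:QA},
\begin{equation}\label{eq:lam}
\lambda_l(I)\le K^l,\qquad\lambda_l\le\frac{K^l}{p_1\cdots p_l}\lambda',\qquad\limsup_j\|T_lF_j-F_j\|_1\le K\theta_l .
\end{equation}

\emph{Step 2: the patterns.} For a scalar function $f$, put
$$\err_l(f)=|T_lf-f|+(|f|-M_l)_+,\qquad\Sigma_n(f)=\sum_{l=0}^n\int\err_l(f)\,d\lambda_l .$$
Let $\Pi_n'$ be the conditional expectation on $\cD_n$ under $\lambda'$. Starting from $\gamma_0=0$, we choose bounded functions $\gamma_n$ with
\begin{equation}\label{eq:pat}
\begin{gathered}
\|\gamma_n\|_2^2\ge a,\qquad\|\gamma_n\|_4^4\le36/a^2,\qquad\Sigma_n(\gamma_n)\le48\eta/a^2,\\
\|\Pi_n'\gamma_n\|_2^2+|\langle\gamma_n,\gamma_{n-1}\rangle|\le a/8 .
\end{gathered}
\end{equation}
To do so, let $f=\xi\cdot F_j$, where $\xi$ is a standard Gaussian vector and $j$ is large. At each node $f$ is Gaussian with variance at most $1$. Hence $\mathbb E\|f\|_4^4\le3$ and
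$$\mathbb E\err_l(f)\le|T_lF_j-F_j|+e^{-M_l^2/2}.$$
By \eqref{eq:lam}, $\mathbb E\Sigma_n(f)\le4\eta$ for large $j$. As $\mathbb E\|f\|_2^2\ge2a$, the Paley-Zygmund inequality gives the first condition in \eqref{eq:pat} with probability at least $a^2/3$. By Markov's inequality, the second and the third each fail with probability at most $a^2/12$. The last fails with probability tending to $0$, because $(F_j)$ is fine. So some $f$ satisfies all four.

Let $\gamma$ be a convex combination of $\gamma_n$ and $\gamma_{n+1}$, and let $h=\gamma-\Pi_n'\gamma$. By \eqref{eq:pat}, $\|h\|_2^2\ge a/4$ and $\|h\|_4^2\le24/a$. H\"older's inequality $\|h\|_2^3\le\|h\|_1\|h\|_4^2$ gives $\|h\|_1\ge2c_*$. Consequently
\begin{equation}\label{eq:far}
\|\gamma-y\|_1\ge c_*\qquad\hbox{for every $\cD_n$-measurable function }y.
\end{equation}

\emph{Step 3: the rule.} Apply Lemma \ref{l:switch} to $z=[T_0u/(K\vartheta)]$ and $\delta=c_*g(E)/(2KM_1)$. Choose the circuits so that $\|C_l(u)-\bar c_l\|_1\le(p_l')^2\theta_l$. Put $\bar Q_lu=Q(1_{A_l'}u)/Q1_{A_l'}$, with $0/0=0$, and $r_l=[Q_{A_l'}u]^+$. Define
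$$\psi=\left\{\begin{array}{ll}
r_l\,[\vartheta\gamma_l/M_l]_\vartheta+(1-r_l)\,[\Lambda T_lu]_\vartheta&\hbox{on }A_l,\\[3pt]
(1-\epsilon_l)[\bar Q_lu]+\epsilon_lc_l&\hbox{on }A_l',\\[3pt]
0&\hbox{elsewhere.}\end{array}\right.$$
Each node uses at most two readings. Since $1<K\Lambda+2\vartheta\le L_0$, this is a rule with the required constants. Suppose that $u$ solves \eqref{eq:scalar}.

\emph{Step 4: the switches are accurate.} By the symmetry of $Q$, the measure $\nu_l=1_{A_l'}(Q1_{A_l'})\lambda'$ is invariant for $\bar Q_l$. Integrate the inequality
$$|u-\bar c_l|\le(1-\epsilon_l)\bar Q_l|u-\bar c_l|+\epsilon_l|C_l(u)-\bar c_l|$$
against $\nu_l$. This gives $\int|u-\bar c_l|\,d\nu_l\le(p_l')^2\theta_l$, however small $\epsilon_l$ is. Hence
$$\int_{A_l'}|u-\bar c_l|\,d\lambda'\le p_l'\theta_l+2\dfc(A_l')\le3p_l'\theta_l,$$
and \eqref{eq:QA} gives $\|r_l-\bar c_l\|_1\le4\theta_l$. By \eqref{eq:lam},
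\begin{equation}\label{eq:sw}
\sum_{l\ge1}2M_l\int|r_l-\bar c_l|\,d\lambda_l\le8\eta .
\end{equation}

\emph{Step 5: the contradiction.} For $l\ge1$ define, on all of $I$,
$$z_l=r_l[\gamma_l]_{M_l}+(1-r_l)\big[T_l(M_{l+1}u/\vartheta)\big]_{M_l}.$$
Then $z_l=M_lu/\vartheta$ on $A_l$. As $T_l$ reads only $A_{l+1}$,
$$z_l=r_l[\gamma_l]_{M_l}+(1-r_l)[T_lz_{l+1}]_{M_l},\qquad z_0:=T_0z_1=KM_1z.$$
Take $n$ from Lemma \ref{l:switch}(1), and let $\gamma=\bar c_n\gamma_n+(1-\bar c_n)\gamma_{n+1}$. Put $\zeta_l=\gamma$ for $l\le n$, $\zeta_{n+1}=\gamma_{n+1}$, and $r_0=\bar c_0=0$. Then $\zeta_l=\bar c_l\gamma_l+(1-\bar c_l)\zeta_{l+1}$ for $0\le l\le n$. Compare the two recursions and use the convexity of $\err_l$. For $0\le l\le n$ we obtain
$$|z_l-\zeta_l|\le T_l|z_{l+1}-\zeta_{l+1}|+2M_l|r_l-\bar c_l|+\err_l(\gamma_n)+\err_l(\gamma_{n+1}).$$
Since $\bar c_{n+1}=1$, the recursion ends with
$$|z_{n+1}-\zeta_{n+1}|\le2M_{n+1}|r_{n+1}-\bar c_{n+1}|+\err_{n+1}(\gamma_{n+1}).$$
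Iterate, integrate, and use \eqref{eq:pat} and \eqref{eq:sw}:
$$\|z_0-\gamma\|_1\le8\eta+\Sigma_n(\gamma_n)+\Sigma_{n+1}(\gamma_{n+1})\le104\eta/a^2=c_*/2.$$
By the choice of $n$ and $\delta$, and since $\lambda'\le\lambda/g(E)$, we also have $\|z_0-KM_1\Pi_nz\|_1<c_*/2$. The last two bounds contradict \eqref{eq:far}.
\end{proof}

\subsection{Nonexistence above the critical gain}

\begin{theorem}\label{t:non}
Let $g$ be a connected network and let $L\rho(g)>1$. For every $T>0$ and $d\ge1$ there is a cost satisfying A\ref{a:cont} and A\ref{a:lip} for which \eqref{eq:gmfg}, with $b=0$ and $m_0=1$, has gain $L$ and has no solution.
\end{theorem}
\begin{proof}
Choose $K$ and $L_0$ with $1\le1/\rho(g)<K<L_0<L$. If $g$ is not strongly ergodic, use Lemma \ref{l:slow} and take $C_n=0$. Otherwise use Lemma \ref{l:atom} or Lemma \ref{l:diffuse}, according to whether or not $g_\alpha$ has atoms on a set of positive measure. In each case we have circuits such that, for the numbers $\epsilon_n$ of Lemma \ref{l:reduce}, some rule with constant $L_0$ makes \eqref{eq:scalar} unsolvable. Lemma \ref{l:reduce} provides the cost.
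\end{proof}

\begin{corollary}\label{c:all}
For a connected network, the following are equivalent.
\begin{enumerate}
\item The equations \eqref{eq:gmfg} are solvable for all data satisfying A\ref{a:cont}.
\item They are solvable for all data satisfying A\ref{a:cont} and A\ref{a:lip}.
\item $\rho(g)=0$.
\item The step graphons $\Pi_nP\Pi_n$ converge to $P$ in the cut norm, that is, as operators from $L^\infty(\lambda)$ to $L^1(\lambda)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorems \ref{t:exist} and \ref{t:non} give the equivalence of (1), (2) and (3). By self-adjointness, $\|P-\Pi_nP\Pi_n\|_{\infty\to1}\le2\|P-\Pi_nP\|_{\infty\to1}$. So (4) holds exactly when $P$ is compact, and Lemma \ref{l:values}(1) applies.
\end{proof}

\section{Concluding remarks}\label{s:conc}

Theorems \ref{t:exist} and \ref{t:non} identify the critical gain of every connected network, within the class of costs A\ref{a:cont}--A\ref{a:lip}. By Lemma \ref{l:values}, it is infinite for graphons, $1/r$ for the noisy cube, and $1$ for connected sparse networks.

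The running costs in Theorem \ref{t:non} depend on the whole flow of the neighbours, as the hypotheses of \cite{CHHJS} allow. Nonexistence also occurs with an ordinary terminal cost.

\begin{corollary}
Let $g$ be connected with $\rho(g)>0$. There is a terminal cost $G[\mu](\alpha,x)$, a continuous function of the view at time $T$ alone, such that \eqref{eq:gmfg} with $b=0$, $m_0=1$, $\ell_1=0$ and $v(T)=G[\mu]$ has no solution. It is bounded in $C^3(\T^d)$, and Lipschitz into that space for the distance $\sup_\beta d_1(\mu(T,\beta),\mu'(T,\beta))$.
\end{corollary}
\begin{proof}
Let $S_t=e^{t\Delta/2}$. The Hopf-Cole formulas give $\mu(T)=e^{-G}S_T(1/S_Te^{-G})$. The map $G\mapsto\mu(T)-1$ is smooth on the $C^3$ functions of mean zero, and its derivative at $0$ is the invertible operator $S_{2T}-\mathrm{Id}$. Use its local inverse in place of Lemma \ref{l:inverse}, with $e_i=\sqrt2\cos(2\pi ix_1)$ and $a_0$ small. In Lemma \ref{l:reduce} put $Y_i=\int e_i\,d\mu(T)$. The rest of the proof of Theorem \ref{t:non} is unchanged.
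\end{proof}

Several questions remain. We have not settled the borderline case $L\rho(g)=1$, and we say nothing about uniqueness when $L\ge1$. Theorem \ref{t:exist} covers the pair cost \eqref{eq:pair} and costs with prescribed bounded weights. Our counterexamples, however, are nonlinear and in general use unbounded weights with bounded row sums. The critical gain within those smaller classes may be larger than $1/\rho(g)$.

\section{Appendix}\label{s:app}

The following notation is used throughout.
\begin{itemize}
\item $\T^d=\mathbb R^d/\mathbb Z^d$. The space $\mathcal P(\T^d)$ of probability measures carries the $1$-Wasserstein distance $d_1$. Subprobability measures carry the bounded Lipschitz distance, and flows carry the corresponding uniform distance in $t$.
\item For a continuous function $f(t,x)$, $|f|_0$ is its supremum norm, and $|f|_{0,1}$ is $|f|_0$ plus its Lipschitz constant in $x$. The norm $|f|_{C^r}$ bounds all derivatives in $(t,x)$ up to order $r$. The space $C^{1,2}$ consists of the functions with one continuous derivative in $t$ and two in $x$.
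\item $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $\lambda$, except in the subsection on neighbourhoods without atoms, where they refer to $\lambda'$. The arrow $\wto$ denotes weak convergence in $L^2$.
\item $\cD_n$ is the partition of $I$ into $2^n$ dyadic intervals, and $\cD=\bigcup_n\cD_n$. The operators $\Pi_n$, $\Pi_n'$ and $\Pi_n^\alpha$ are the conditional expectations on $\cD_n$ under $\lambda$, $\lambda'$ and $g_\alpha$. On intervals of measure zero, the conditional expectation of a $\cK$-valued profile is set equal to a fixed element of $\cK$.
\item A weight defined by a quotient, such as $1_E/q_E$, is set to zero where the denominator vanishes.
\end{itemize}

\end{document}
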